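# Optimization from Aggregated Samples for Coverage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum coverage has no constant approximation from samples that report how many elements are covered (Balkanski et al., 2017), but it has one from samples that report which elements are covered (Chen et al., 2020). We ask what happens in between, when the elements are divided into groups of size at most $b$ and each sample reports one count per group. Treating each group as a single element loses a factor $b$. We show that the true loss is the cube root of $b$. With $n$ sets and budget $k$, let $\rho=\min\{k,\,b^{1/3},\,\sqrt{n/k}\}$. We give an efficient $\Omega(1/\rho)$-approximation from uniformly random samples of size $k$. For $k\le n^{1-\Omega(1)}$, we prove that polynomially many samples from any distribution over feasible sets give a ratio of at most $O(\rho^{-1+\epsilon})$. The algorithm solves a D-optimal design problem built from pairwise overlaps, and the hard instances come from Behrend's construction. We also show that negative correlation, which suffices when $b=1$, guarantees only the ratio $\Theta(1/b)$.

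## 1 Introduction

In the maximum coverage problem, we choose $k$ out of $n$ sets so that their union is as large as possible. Often the sets are unknown, and all we have is a record of past choices and their outcomes. What can be achieved then depends on how the outcomes were recorded.

Two kinds of record have been studied. In *optimization from samples* (OPS), a sample gives the size of the union. Balkanski et al. (2017) proved that polynomially many such samples do not yield a constant approximation. In *optimization from structured samples* (OPSS), a sample lists the members of the union. Chen et al. (2020) proved that this restores a constant approximation under natural conditions on the sample distribution.

Many records are of neither kind. An advertiser may learn how many people a campaign reached in each postal code, without learning who they were. This suggests a question: *how quickly is the value of structured samples lost when elements are counted in groups?*

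Groups of size $b$ might be expected to cost a factor $b$. Indeed, $b$ sets that each cover one member of a group may cover all of the group together, or just one member. We show that the cost is $b^{1/3}$, and that this exponent is optimal.

### 1.1 Model

Let $G=(L,R,E)$ be a bipartite graph with $n=|L|$ *nodes* and $m=|R|$ *elements*, and write $N(\cdot)$ for neighborhoods. The coverage function is $f(S)=|N(S)|$ for $S\subseteq L$. A set $S$ is *feasible* if $|S|\le k$, where $1\le k\le n$. Let $\mathrm{OPT}$ be the largest value of a feasible set.

**Definition 1 (Optimization from aggregated samples, OPAS).** Let $R$ be partitioned into known nonempty groups $R_c$ of size at most $b$, and put $f_c(S)=|N(S)\cap R_c|$. A sample consists of a set $S\sim\mathcal D$ together with all the counts $f_c(S)$. An algorithm has *ratio $\alpha$* over $\mathcal D$ if the following holds for every instance with $n$ sufficiently large and every $\delta>0$. Given $\mathrm{poly}(n,m,1/\delta)$ independent samples, it returns a feasible set $T$ with
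$$\Pr_{\text{samples}}\big[\mathbf E f(T)\ge\alpha\cdot \mathrm{OPT}\big]\ge1-\delta .$$
Here $\mathbf E$ is over the algorithm's own random choices.

The case $b=1$ is OPSS, and the case of a single group is OPS.

### 1.2 Our Results

Our first algorithm needs the samples to reveal the effect of adding two nodes to some background set.

**Assumption 1.** The distribution $\mathcal D$ is supported on feasible sets. There are a constant $\kappa$ and a random feasible set $W$ such that
$$\Pr[W\cup I=A]\le n^{\kappa}\,\mathcal D(A)\qquad\text{for all } A,I\subseteq L \text{ with } |I|\le2 .$$
The algorithm can efficiently draw $W$ and evaluate the ratios $\Pr[W\cup I=A]/\mathcal D(A)$.

This holds with $W=\emptyset$ if every set of size at most two has a known inverse-polynomial probability. It also holds for the uniform distribution on feasible sets when $2\le k\le n/2$, with $W$ a uniform set of size $k-2$.

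**Theorem 1.** *Under Assumption 1, there is an OPAS algorithm with ratio $\Omega(1/\min\{k,b^{1/3}\})$.*

The uniform distribution $\mathcal D_k$ on sets of size exactly $k$ violates Assumption 1. It nevertheless admits a stronger guarantee. Throughout the paper, let
$$\rho=\min\{k,\ b^{1/3},\ \sqrt{n/k}\}.$$

**Theorem 2.** *Over $\mathcal D_k$, there is an OPAS algorithm with ratio $\Omega(1/\rho)$.*

In both theorems the hidden constant is absolute. The numbers of samples and arithmetic operations are bounded by polynomials that do not depend on $b$ or $k$.

Next we show that no other distribution over feasible sets improves the exponent, even with unlimited computation.

**Theorem 3.** *Fix $\epsilon,\gamma\in(0,1)$ and $C\ge1$. There is a constant $C'$ with the following property. Let $k\le n^{1-\gamma}$ and $b\geq 1$, and let $\mathcal D$ be any distribution over feasible sets. For every algorithm that uses at most $n^C$ samples, there is an instance with $m\le n$ on which its expected value is at most $C'\rho^{-1+\epsilon}\,\mathrm{OPT}$.*

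The expectation here includes the samples. An algorithm with ratio $\alpha$, run with $\delta=1/2$, has expected value at least $\alpha\,\mathrm{OPT}/2$, so the theorem bounds $\alpha$ as well. In particular, when $b\to\infty$ and $b^{1/3}\le k\le n^{1/3}$, the best ratio is $b^{-1/3+o(1)}$.

Finally, consider the conditions of Chen et al. (2020). They require that samples be feasible and that each node appear with inverse-polynomial probability. They also require *negative correlation*: for all disjoint $I,J\subseteq L$,
$$\Pr[S\cap(I\cup J)=\emptyset]\le\Pr[S\cap I=\emptyset]\,\Pr[S\cap J=\emptyset].$$

**Theorem 4.** *Under these three conditions, there is an efficient OPAS algorithm with ratio $(1-1/e)/(2b)$. If $2\le b\le k\le n/b$, some distribution satisfying them limits every algorithm to a worst-case expected value of $\frac{3}{b-1}\mathrm{OPT}$.*

Thus, for $b\le k\le n^{1/3}$, observing single nodes costs a factor of order $b$, and observing pairs lowers the cost to $b^{1/3}$. Polynomially many observations of larger feasible sets do not lower the exponent further.

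### 1.3 Related Work

The closest work is Chen et al. (2020). Under their three conditions, they obtain the ratio $(1-1/e)/2$ efficiently for $b=1$, without knowing $\mathcal D$. Their algorithm intersects the observed neighborhoods, which are not available from counts. We keep their idea that elements which are hard to observe are covered by a random sample anyway. Zhang et al. (2021) extended structured samples to influence maximization. We know of no earlier treatment of grouped counts in this setting.

Balkanski et al. (2017) proved OPS hardness $2^{-\Omega(\sqrt{\log n})}$ for polynomially many elements and $n^{-1/5+\epsilon}$ for exponentially many, even when infeasible samples are allowed. For feasible samples, Theorem 3 with $b=n$ and $k=\lfloor n^{1/3}\rfloor$ strengthens both bounds to $n^{-1/3+\epsilon}$. Their $\tilde\Omega(n^{-1/4})$ algorithm uses samples of size $\sqrt n$, which are infeasible for this $k$. We follow their plan of hiding one good part behind functions that agree on small sets. Our $\sqrt{n/k}$ bound adapts their use of expected marginal contributions.

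Set systems with equal low-order intersections and very different unions go back to Linial and Nisan (1990). Balkanski et al. realize such systems on $K$ nodes through $\ell$-wise independence, using $K^{\Theta(\ell)}$ elements to match order $\ell$. In the recent query lower bounds of Gao and Gao (2026), the number of elements exceeds the number of queries. To obtain the exponent $1/3$, we need only $K^{3+o(1)}$ elements for every fixed $\ell$. Intersections of order up to $1+\lfloor\log_2b\rfloor$ determine all union sizes on $b$ elements (see Gao and Gao, 2026, Proposition 7.1, and the references there). Hence $C'$ must depend on $C$ in Theorem 3.

Our algorithm uses the optimality condition for D-optimal design (Kiefer and Wolfowitz, 1960), whose gradient here is a form of ridge leverage score (Alaoui and Mahoney, 2015). Sagnol (2013) relates experimental design to maximum coverage with known sets. Our hard instances use the sphere construction of Behrend (1946). Progression-free sets play a related role in Coppersmith and Winograd (1990).

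## 2 Concepts and Tools

Let $a_z\in\{0,1\}^L$ be the indicator vector of $N(z)$, and let $d_z=|N(z)|$. We write $\preceq$ for the positive semidefinite (PSD) order. Our algorithms never recover the vectors $a_z$. They use only the following second-order summary.

**Definition 2 (Sketch).** Let $W$ be a random feasible set and $V=\mathbf E f(W)$. Positive definite matrices $Q_c\in\mathbb R^{L\times L}$, one per group, form a *sketch with background $W$* if there are weights $w_z\in[0,1]$ and PSD matrices $\Delta_c$ such that:

1. $\Pr[z\in N(W)]\ge1-w_z$ for every $z\in R$;
2. $\Gamma_c\preceq Q_c\preceq4\Gamma_c+\Delta_c$, where $\Gamma_c=\sum_{z\in R_c}w_za_za_z^\top$;
3. $\xi:=\sum_c\max_u\Delta_c[u,u]\le(24V+n^{-2})/k$.

Call $z$ *visible* if $w_z\ge1/2$. By condition 1, at most $2V$ elements are not visible. By condition 2, a node $u$ has at most $2Q_c[u,u]$ visible neighbors in $R_c$.

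**Lemma 1.** *On PSD matrices, $\phi(P)=\operatorname{tr}\big(P(I+P)^{-1}\big)$ is monotone and subadditive, and $\phi(P)\le\min\{\operatorname{rank}P,\operatorname{tr}P\}$.*

*Proof.* Inversion reverses the order on positive definite matrices. Monotonicity follows from $\phi(P)=\operatorname{tr}I-\operatorname{tr}(I+P)^{-1}$. If $P=\sum_jP_j$, then
$$\phi(P)=\sum_j\operatorname{tr}\big(P_j(I+P)^{-1}\big)\le\sum_j\phi(P_j).$$
The last bound follows from $t/(1+t)\le\min\{1,t\}$ applied to each eigenvalue. ∎

**Lemma 2.** *Suppose every entry of the PSD matrices $Q_c^*$ is the expectation of a known function of one sample, bounded by $\mathrm{poly}(n,m)$ in absolute value. Then polynomially many samples give, with probability $1-\delta$, positive definite matrices $Q_c$ with $Q_c^*\preceq Q_c\preceq Q_c^*+I/(mn^3)$ for all $c$.*

*Proof.* By Hoeffding's inequality and a union bound, we obtain symmetric estimates with entrywise error at most $\eta=1/(3mn^4)$. Their spectral error is at most $n\eta$. Add $2n\eta I$ to each estimate. ∎

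There are at most $m$ groups, so this error contributes at most $n^{-3}\le n^{-2}/k$ to $\xi$.

A *design* is a vector $x\in\mathbb R_{\ge0}^L$ with $\sum_ux_u=k$. Given a sketch and a design, put
$$X=\operatorname{diag}(x),\qquad \sigma_{c,u}=(Q_c^{-1}+X)^{-1}[u,u],\qquad\sigma_u=\sum_c\sigma_{c,u}.$$

**Lemma 3.** *Given a sketch, polynomially many arithmetic operations suffice to find a design with*
$$k\max_u\sigma_u\le\sum_ux_u\sigma_u+n^{-2}.\tag{1}$$

*Proof.* We apply the method of Frank and Wolfe (1956) to $\Lambda(x)=\sum_c\log\det(Q_c^{-1}+X)$. Its derivatives are
$$\partial_u\Lambda=\sigma_u,\qquad \partial_u\partial_v\Lambda=-\sum_c\big((Q_c^{-1}+X)^{-1}[u,v]\big)^2 .$$
Let $q=29m$. We have $(Q_c^{-1}+X)^{-1}\preceq Q_c$ and $\sum_c\max_uQ_c[u,u]\le4m+\xi\le q$. Hence $0\le\sigma_u\le q$ and $|\partial_u\partial_v\Lambda|\le q^2$ for all $x\ge 0$. In particular, $0\le\Lambda(x)-\Lambda(0)\le kq$ for every design.

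Start from any design. While (1) fails, take $u$ maximizing $\sigma_u$ and replace $x$ by $(1-\lambda)x+\lambda k\mathbf e_u$, where $\lambda=1/(2nkq)^2$. This increases $\Lambda$ by at least $\lambda n^{-2}-2\lambda^2k^2q^2=\lambda n^{-2}/2$. So the number of steps is polynomial. ∎

## 3 Cube-Root Approximations for OPAS

We first turn any sketch into a solution and deduce Theorem 1. We then construct a sketch from $\mathcal D_k$ and prove Theorem 2. All constants hidden in approximation bounds in this section are absolute.

### 3.1 An Approximation under Assumption 1

> **Algorithm 1.** Input: a sketch $(Q_c)$ with background $W$, and the budget $k$.
>
> 1. Let $T_0$ be a fresh draw of $W$.
> 2. Find a design $x$ satisfying (1). Let $T_1$ be the set of nodes obtained in $k$ independent draws from $x/k$.
> 3. Let $T_2$ be the greedy solution of size $k$ for $h(T)=\sum_c\max_{u\in T}Q_c[u,u]$, where $h(\emptyset)=0$.
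> 4. Return one of $T_0,T_1,T_2$ uniformly at random.

The set $T_0$ accounts for the elements that are not visible. The set $T_2$ accounts for the groups in which a single optimal node covers many elements. The main work is done by $T_1$. Define the fractional coverage of the design by
$$F_c=\sum_{z\in R_c}\min\{1,x(N(z))\},\qquad F=\sum_cF_c ,$$
where $x(A)=\sum_{u\in A}x_u$.

The algorithm cannot compute $F$. However, the scores $\sigma_u$ give a lower bound on $F$, and a node with many neighbors that the design rarely covers must have a high score. Since (1) rules out unusually high scores, the design cannot overlook too much. The next lemma makes this precise.

**Lemma 4.** *For every sketch and every design, the following hold.*

*(a) $\sum_ux_u\sigma_u\le4F+k\xi$.*

*(b) For every nonempty $S\subseteq L$ and every group $c$, the number of visible elements in $N(S)\cap R_c$ is at most*
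$$b^{1/3}\Big(F_c+3\sum_{u\in S}\sigma_{c,u}+2\max_{u\in S}Q_c[u,u]\Big).$$

We prove the lemma in Section 3.1.1, after deriving its consequences.

**Theorem 5.** *For $n$ sufficiently large, the output of Algorithm 1 has expected value $\Omega(\mathrm{OPT}/\min\{k,b^{1/3}\})$.*

*Proof.* Assume $\mathrm{OPT}\ge1$, and let $S^*$ be optimal. Put
$$\Sigma=V+\mathbf Ef(T_1)+f(T_2)+n^{-2}.$$
Condition 3 gives $k\xi=O(\Sigma)$.

The set $T_1$ covers $z$ with probability $1-(1-x(N(z))/k)^k\ge(1-1/e)\min\{1,x(N(z))\}$. Hence $F=O(\Sigma)$. By (1) and Lemma 4(a),
$$\sum_{u\in S^*}\sigma_u\le4F+k\xi+n^{-2}=O(\Sigma).$$

The function $h$ is monotone and submodular, so greedy gives $h(T_2)\ge(1-1/e)h(S^*)$ (Nemhauser et al., 1978). Condition 2 gives $Q_c[u,u]\le4f_c(\{u\})+\Delta_c[u,u]$, so $h(T_2)\le4f(T_2)+\xi$. Hence $h(S^*)=O(\Sigma)$.

Sum Lemma 4(b) over the groups and add the elements that are not visible:
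$$\mathrm{OPT}\le2V+b^{1/3}\Big(F+3\sum_{u\in S^*}\sigma_u+2h(S^*)\Big)=O(b^{1/3}\Sigma).$$
Counting visible neighbors node by node also gives $\mathrm{OPT}\le2V+2k\,h(S^*)=O(k\Sigma)$.

In the smaller of these two bounds, the term $n^{-2}$ of $\Sigma$ contributes $O(k/n^2)\le\mathrm{OPT}/2$. The rest of $\Sigma$ is three times the expected value of the output. ∎

*Proof of Theorem 1.* Take $W$ from Assumption 1 and let $w_z=\Pr[z\notin N(W)]$. Checking each element separately shows that, for all $u,v$ including $u=v$,
$$\Gamma_c[u,v]=\mathbf E\big[f_c(W\cup\{u\})+f_c(W\cup\{v\})-f_c(W\cup\{u,v\})-f_c(W)\big].$$
For $|I|\le2$, we have $\mathbf Ef_c(W\cup I)=\mathbf E_{S\sim\mathcal D}[r_I(S)f_c(S)]$, where $r_I(A)=\Pr[W\cup I=A]/\mathcal D(A)\le n^\kappa$. So Lemma 2 with $Q_c^*=\Gamma_c$ produces a sketch with probability $1-\delta$. Now apply Theorem 5. ∎

#### 3.1.1 Proof of Lemma 4

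(a) We have $(Q_c^{-1}+X)^{-1}=Q_c^{1/2}(I+Q_c^{1/2}XQ_c^{1/2})^{-1}Q_c^{1/2}$. The matrices $Q_c^{1/2}XQ_c^{1/2}$ and $X^{1/2}Q_cX^{1/2}$ have the same eigenvalues. Therefore
$$\sum_ux_u\sigma_{c,u}=\phi(X^{1/2}Q_cX^{1/2}).$$
By condition 2 and Lemma 1, this is at most
$$\sum_{z\in R_c}\phi\big(4w_zX^{1/2}a_za_z^\top X^{1/2}\big)+\operatorname{tr}(X\Delta_c)\le\sum_{z\in R_c}\min\{1,4x(N(z))\}+k\max_u\Delta_c[u,u].$$
Summing over $c$ proves (a).

(b) If some $u\in S$ has more than $b^{2/3}$ visible neighbors in $R_c$, then $2Q_c[u,u]>b^{2/3}$. The claimed bound then exceeds $b\ge|R_c|$. So assume that no such node exists.

Let $\theta=b^{-1/3}$, and call $z$ *light* if $x(N(z))\le\theta$. At most $F_c/\theta=b^{1/3}F_c$ elements of $R_c$ are not light.

Fix $u\in S$, and let $Z$ be the set of its light visible neighbors in $R_c$. Suppose $r=|Z|\ge1$. Let $A$ be the matrix with columns $a_z$ for $z\in Z$, and let $p=A\mathbf 1$, so that $p_u=r$. Visibility gives $AA^\top\preceq2Q_c$, that is, $\|Q_c^{-1/2}A\|^2\le2$. Hence
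$$p^\top Q_c^{-1}p\le2r .$$
Lightness gives
$$p^\top Xp=\sum_{z,z'\in Z}x\big(N(z)\cap N(z')\big)\le\theta r^2 .$$
By the Cauchy–Schwarz inequality,
$$r^2=p_u^2\le\sigma_{c,u}\cdot p^\top(Q_c^{-1}+X)p\le\sigma_{c,u}(2r+\theta r^2).$$
Since $r\le b^{2/3}$, we get $r\le(2+\theta r)\sigma_{c,u}\le3b^{1/3}\sigma_{c,u}$. Summing over $u\in S$ bounds the number of light visible elements covered by $S$, which proves (b). ∎

### 3.2 A Nearly Tight Algorithm under $\mathcal D_k$

All samples from $\mathcal D_k$ have the same size, so we cannot compare a set with its extensions. Instead we condition on two nodes being present and project away the all-ones direction. The resulting error is small compared with the value of a random sample.

**Lemma 5.** *Let $3\le k\le n/2$. With probability $1-\delta$, polynomially many samples from $\mathcal D_k$ give a sketch with background $W\sim\mathcal D_k$ that also satisfies $\sum_c\operatorname{tr}Q_c=O(n/k)\cdot(V+n^{-2})$.*

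The proof is in Section 3.2.1.

*Proof of Theorem 2.* If $k\le2$, polynomially many samples contain every $k$-set with probability $1-\delta$, and we return the best one. If $k>n/2$, a uniform $k$-set covers each non-isolated element with probability at least $1/2$, and we return such a set.

Otherwise, compute the sketch of Lemma 5 and put $s_u=\sum_cQ_c[u,u]$. Let $B$ consist of the $\lceil\sqrt{nk}\rceil$ nodes with the largest $s_u$, and let $T_3$ be a uniform $k$-subset of $B$. Return either $T_3$ or the output of Algorithm 1, each with probability $1/2$. By Theorem 5, it remains to prove the ratio $\Omega(\sqrt{k/n})$.

The set $T_3$ covers each element of $N(B)$ with probability at least $k/|B|$. So $f(B)=O(\sqrt{n/k})\cdot\mathbf Ef(T_3)$. A node $u\notin B$ has at most $2s_u\le2\sum_vs_v/\sqrt{nk}$ visible neighbors. By Lemma 5,
$$\mathrm{OPT}\le2V+f(B)+\frac{2k\sum_vs_v}{\sqrt{nk}}=O\big(\sqrt{n/k}\big)\cdot\big(V+\mathbf Ef(T_3)+n^{-2}\big).$$
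The term $n^{-2}$ is absorbed as in Theorem 5. The output has expected value at least $V/6+\mathbf Ef(T_3)/2$, which finishes the proof. ∎

#### 3.2.1 Proof of Lemma 5

Let $w_z=\binom{n-2-d_z}{k-2}\big/\binom{n-2}{k-2}$ if $d_z\le n-k$, and let $w_z=0$ otherwise. Condition 1 holds because
$$\Pr[z\notin N(W)]=w_z\,\frac{(n-d_z)(n-1-d_z)}{n(n-1)}\le w_z .$$

When $w_z>0$, it is the probability that a uniform $(k-2)$-subset of $n-2$ points misses $d_z$ given points. The probability of containing exactly one of them is $w_zd_z(k-2)/(n-d_z-k+1)$, and this is at most $1-w_z$. Since $k-2\ge k/3$, we obtain
$$\sum_{z\in R_c}\frac{w_zd_z}{n-1}\le\beta_c,\qquad\text{where }\beta_c=\frac3k\,\mathbf Ef_c(W).\tag{2}$$

Define $H_c[u,v]=\mathbf E_{S\sim\mathcal D_k}\big[\,|R_c|-f_c(S)\mid u,v\in S\,\big]$, and let $\bar a_z=\mathbf 1-a_z$. For $u\ne v$, element $z$ contributes $w_z\bar a_z[u]\bar a_z[v]$ to this entry. For $u=v$, it contributes $w_z\bar a_z[u]\,(1-d_z/(n-1))$. By (2),
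$$H_c=\sum_{z\in R_c}w_z\bar a_z\bar a_z^\top-Y_c,$$
where $Y_c$ is diagonal with entries in $[0,\beta_c]$.

Let $J=\mathbf 1\mathbf 1^\top$ and $P=I-J/n$. Since $P\bar a_z=-Pa_z$,
$$PH_cP\preceq P\Gamma_cP\preceq PH_cP+\beta_cI .$$
Next, $a_z=Pa_z+(d_z/n)\mathbf 1$, and $\sum_{z\in R_c}w_z(d_z/n)^2\le\beta_c$ by (2). The inequality $(y\pm y')(y\pm y')^\top\preceq2yy^\top+2y'y'^\top$ therefore gives
$$\Gamma_c\preceq2P\Gamma_cP+2\beta_cJ,\qquad P\Gamma_cP\preceq2\Gamma_c+2\beta_cJ .$$
Consequently, $Q_c^*=2PH_cP+2\beta_c(I+J)$ satisfies
$$\Gamma_c\preceq Q_c^*\preceq4\Gamma_c+\beta_c(2I+6J).$$
The last matrix $\beta_c(2I+6J)$ has diagonal entries $8\beta_c$, and $\sum_c8\beta_c=24V/k$.

The probabilities $\Pr[u,v\in S]$ are known and at least $n^{-2}$. So Lemma 2 applies to $Q_c^*$ and produces a sketch. Finally, by (2),
$$\sum_c\operatorname{tr}Q_c\le4\sum_zw_zd_z+n\xi\le\frac nk\,(36V+n^{-2}).\qquad∎$$

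## 4 Hardness Results for OPAS

### 4.1 The Cube-Root Hardness

We arrange nodes in a square grid and give many private elements to each node of one row. A much smaller set of further elements conceals which row this is.

**Definition 3 (Gadget).** Let $\mathrm{row}_i=\{i\}\times[K]$. For positive integers $K,\ell,\omega,U$, a *$(K,\ell,\omega,U)$-gadget* is a list of coverage functions $g_1,\dots,g_K$ on the nodes $[K]\times[K]$, each with at most $U$ elements, such that
$$\omega\,|S\cap\mathrm{row}_i|+g_i(S)\tag{3}$$
does not depend on $i$ whenever $|S|\le\ell$.

The function (3) is a coverage function with at most $K\omega+U$ elements. The point of the next lemma is that its exponents do not depend on $\ell$.

**Lemma 6.** *For every $\ell\ge1$ and $\eta>0$, there is an integer $s\ge2$ such that every sufficiently large power $K$ of $s$ admits a $(K,\ell,\omega,U)$-gadget with $\omega\le K^{2+2\eta}$ and $U\le\omega K^{3\eta}$.*

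We prove it in Section 4.1.1. First we convert gadgets into hard instances.

**Lemma 7.** *Suppose a $(K,\ell,\omega,U)$-gadget exists with $K\le k$, $kK\le n$ and $K\omega+U\le b$. Let $\mathcal D$ be supported on feasible sets. For every algorithm using $t$ samples, there is an instance with $m\le(k/K)(K\omega+U)$ on which its expected value is at most*
$$\Big(\frac{U+2\omega}{K\omega}+\pi\Big)\mathrm{OPT},\qquad\text{where }\pi=tn\Big(\frac{kK^2}{n}\Big)^{\ell+1}.$$
*If samples always have at most $\ell$ nodes, we may take $\pi=0$.*

*Proof.* Place $p=\lfloor k/K\rfloor\ge k/(2K)$ disjoint copies of the grid in $L$ by a uniformly random injection. Call the samples *bad* if one of them has more than $\ell$ nodes in some copy.

A fixed feasible set has more than $\ell$ nodes in a given copy with probability at most $\binom{k}{\ell+1}(K^2/n)^{\ell+1}$. By a union bound and averaging, some placement makes the samples bad with probability at most $\pi$. Fix this placement.

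For $i\in[K]$, define the instance $f^i$ as follows. Each copy of the grid has its own group, whose count is the function (3) on that copy. Pad every group with isolated elements to size $K\omega+U$. Nodes outside the copies are isolated.

Choosing row $i$ in every copy shows that $\mathrm{OPT}\ge pK\omega$. On the other hand, every feasible $T$ satisfies
$$\frac1K\sum_if^i(T)\le pU+\frac{\omega k}K\le p(U+2\omega).$$
Unless the samples are bad, the algorithm receives the same input for every $i$. So its expected fraction of $\mathrm{OPT}$, averaged over $i$, is at most $(U+2\omega)/(K\omega)+\pi$. Some $i$ attains at most this average. ∎

*Proof of Theorem 3.* Apply Lemma 6 with $\eta=\epsilon/6$ and $\ell=\lceil2(C+2)/(\gamma\epsilon)\rceil$. By enlarging $C'$, we may assume that $\rho$ exceeds any given constant depending on $\epsilon,\gamma,C$. Let $K$ be the largest power of $s$ with $K\le\rho^{1-\epsilon/2}$. Then $K\le k$ and $kK\le n$.

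Since $(2+\epsilon/3)(1-\epsilon/2)<2$, we have $2K^{2+\epsilon/3}\le\rho^2$ for large $\rho$. Therefore
$$K\omega+U\le2K\omega\le K\rho^2\le b .$$
So Lemma 7 applies, and its instance has $m\le k\rho^2\le n$.

Moreover, $kK^2/n\le(k/n)^{\epsilon/2}\le n^{-\gamma\epsilon/2}$. The choice of $\ell$ then gives $\pi\le1/n\le1/K$. The expected fraction of $\mathrm{OPT}$ is at most
$$\frac{K^{\epsilon/2}+3}K\le4K^{-1+\epsilon/2}\le4s\,\rho^{-(1-\epsilon/2)^2}\le4s\,\rho^{-1+\epsilon}.\qquad∎$$

#### 4.1.1 Proof of Lemma 6

We will express $\omega|S\cap\mathrm{row}_i|$, on sets of size at most $\ell$, as a short signed sum of coverage indicators. We write nodes as strings over $[s]$ and add one coordinate at a time. Each step has a cheap main term and an expensive correction. A correction always involves more nodes of $S$ than the term it corrects, so its cost is paid fewer than $\ell$ times, however long the strings are.

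The main term comes from the following identity.

**Lemma 8.** *For every $\ell\ge1$ and $\eta>0$, there are positive integers $s\ge2$, $M\le s^{1+\eta}$ and $M'\le Ms^\eta$, signs $\varepsilon_a$, and sets $A_0^a,\dots,A_\ell^a\subseteq[s]$ for $a\in[M']$, such that*
$$M\cdot\mathbf 1[x_0=\dots=x_\ell]=\sum_{a=1}^{M'}\varepsilon_a\prod_{j=0}^\ell\mathbf 1[x_j\in A_j^a]\qquad\text{for all }x_0,\dots,x_\ell\in[s].$$

*Proof.* Choose an integer $\lambda\ge2$ with $2\ell\lambda\le\lambda^{1+\eta/2}$, and a prime $q\in(\ell\lambda,2\ell\lambda]$. The squared norm takes at most $r\lambda^2$ values on $\{0,\dots,\lambda-1\}^r$. So this box contains $s\ge\lambda^r/(r\lambda^2)$ distinct points $p_1,\dots,p_s$ on one sphere.

Let $v=p_{x_1}+\dots+p_{x_\ell}-\ell p_{x_0}$. Its coordinates are smaller than $q$ in absolute value. By strict convexity of the ball, $v\equiv0\pmod q$ exactly when all the $x_j$ are equal. A nonzero linear form over $\mathbb F_q$ takes the values $0$ and $1$ equally often. Hence
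$$q^r\,\mathbf 1[x_0=\dots=x_\ell]=\sum_{\theta\in\mathbb F_q^r}\big(\mathbf 1[\theta\cdot v=0]-\mathbf 1[\theta\cdot v=1]\big).$$
Split each event on the right according to the values $\theta\cdot p_{x_0},\dots,\theta\cdot p_{x_\ell}$. This writes its indicator as a sum of $q^\ell$ products of the required form. So the identity holds with $M=q^r$ and $M'=2q^\ell M$.

As $r\to\infty$, we have $\log s\ge(1-o(1))\,r\log\lambda$, while $\log M\le(1+\eta/2)\,r\log\lambda$ and $2q^\ell$ stays fixed. Both bounds therefore hold for large $r$. ∎

Fix these objects. A *term of order $d\ge1$* on a finite set $Y$ is a function
$$t(S)=\prod_{j=1}^d\mathbf 1[S\cap B_j\ne\emptyset],$$
where $B_1,\dots,B_d\subseteq Y$ are pairwise disjoint. For $S\subseteq[s]\times Y$, write $S_x=\{y:(x,y)\in S\}$. Let $\mathcal O$ be either the one-member family $\{[s]\}$ or the family of all singletons of $[s]$.

**Lemma 9.** *There is a constant $C_1=C_1(\ell,\eta)$ with the following property. For every $Y$ and every term $t$ of order $d\le\ell$ on $Y$, there are terms $t_1,\dots,t_{M'}$ of order $d$ and terms $t'_I$ of orders in $\{d+1,\dots,\ell\}$, all on $[s]\times Y$, such that*
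$$M\sum_{x\in\Omega}t(S_x)=\sum_{a=1}^{M'}\varepsilon_a^\Omega\,t_a(S)+\sum_I\mu_I^\Omega\,t'_I(S)\qquad\text{for all }\Omega\in\mathcal O\text{ and }|S|\le\ell .$$
*The terms do not depend on $\Omega$. The coefficients are integers with $|\varepsilon_a^\Omega|\le1$ and $\sum_I\max_\Omega|\mu_I^\Omega|\le C_1$.*

*Proof.* In Lemma 8, substitute $x_d$ for $x_{d+1},\dots,x_\ell$. If $\mathcal O=\{[s]\}$, also substitute $x_1$ for $x_0$. If $\mathcal O$ consists of singletons, let $x_0$ be the member of $\Omega$, and move the factor $\mathbf 1[x_0\in A_0^a]$ into the coefficient. In either case we obtain
$$M\cdot\mathbf 1[x_1=\dots=x_d\in\Omega]=\sum_a\varepsilon_a^\Omega\prod_{j=1}^d\mathbf 1[x_j\in\tilde A_j^a],\tag{4}$$
where $\varepsilon_a^\Omega\in\{0,\pm1\}$ and the sets $\tilde A_j^a$ do not depend on $\Omega\in\mathcal O$. Let $t_a$ be the term defined by the disjoint sets $\tilde A_j^a\times B_j$ for $j\in[d]$.

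For $x\in[s]$ and $j\in[d]$, let $y_{x,j}=\mathbf 1[S\cap(\{x\}\times B_j)\ne\emptyset]$. These $sd$ sets are disjoint, so at most $\ell$ of the variables equal $1$. The difference $M\sum_{x\in\Omega}t(S_x)-\sum_a\varepsilon_a^\Omega t_a(S)$ equals
$$\Psi^\Omega(y)=M\sum_{x\in\Omega}\prod_{j=1}^dy_{x,j}-\sum_a\varepsilon_a^\Omega\prod_{j=1}^d\ \bigvee_{x\in\tilde A_j^a}y_{x,j}.$$
This is an integer-valued function on $\{0,1\}^{sd}$ that does not depend on $Y$ or on the sets $B_j$.

We claim that $\Psi^\Omega(y)=0$ whenever $y$ has at most $d$ ones. If for some $j$ all the variables $y_{x,j}$ are zero, then every product vanishes. Otherwise each $j$ has exactly one $x_j$ with $y_{x_j,j}=1$, and the claim is (4).

By Möbius inversion, the multilinear expansion of $\Psi^\Omega$ has integer coefficients $\mu_I^\Omega$ and no monomial of degree at most $d$. Monomials of degree above $\ell$ vanish when $|S|\le\ell$. Each remaining monomial $\prod_{(x,j)\in I}y_{x,j}$ is a term $t'_I$ of order $|I|$. There are only finitely many choices of $d$, $\mathcal O$, $\Omega$ and $I$, which gives the constant $C_1$. ∎

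*Proof of Lemma 6.* Let $K=s^\tau$ and $\omega=M^{2\tau}\le K^{2+2\eta}$. Identify the grid with $[s]^{2\tau}$, so that
$$\mathrm{row}_i=\{i_1\}\times\dots\times\{i_\tau\}\times[s]^\tau .$$
On a one-point set, $|S|$ is a term of order one. Starting there, add the coordinates from last to first, using
$$|S\cap(\Omega\times Y')|=\sum_{x\in\Omega}|S_x\cap Y'| .$$
At each step, multiply by $M$ and apply Lemma 9 to every term. The representation from the previous step applies to each $S_x$ because $|S_x|\le|S|\le\ell$. After $2\tau$ steps we have
$$\omega\,|S\cap\mathrm{row}_i|=\sum_tc_t^i\,t(S)\qquad(|S|\le\ell),$$
with integer coefficients and a list of terms that does not depend on $i$.

Call $\max_i|c_t^i|$ the *mass* of the term $t$. One step replaces a unit of mass by at most $M'$ units of the same order and at most $C_1$ units of higher order. The order can rise fewer than $\ell$ times. So the final total mass is at most
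$$\sum_{j<\ell}\binom{2\tau}jC_1^j\,(M')^{2\tau-j}\le(M')^{2\tau}(1+2\tau C_1)^\ell\le\omega K^{2\eta}(1+2\tau C_1)^\ell .$$

By inclusion–exclusion, each term is a signed sum of fewer than $2^\ell$ indicators $\mathbf 1[S\cap B\ne\emptyset]$. Hence there are integers $\nu_i(B)$ with
$$\omega\,|S\cap\mathrm{row}_i|=\sum_B\nu_i(B)\,\mathbf 1[S\cap B\ne\emptyset]\qquad(|S|\le\ell).$$
Put $\bar\nu(B)=\max_i|\nu_i(B)|$ and $U=2\sum_B\bar\nu(B)$. For large $\tau$,
$$U\le2^{\ell+1}(1+2\tau C_1)^\ell\,\omega K^{2\eta}\le\omega K^{3\eta}.$$

For each $B$, give $g_i$ exactly $\bar\nu(B)-\nu_i(B)\ge0$ elements with neighborhood $B$. Then $g_i$ has at most $U$ elements. For $|S|\le\ell$, the function (3) equals $\sum_B\bar\nu(B)\mathbf 1[S\cap B\ne\emptyset]$, which does not depend on $i$. ∎

### 4.2 Negative Correlation Is Not Enough

The conditions of Chen et al. allow a distribution in which no two nodes ever appear together. Overlaps inside a group are then unobservable.

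*Proof of Theorem 4.* For the algorithm, contract each group to a single element, adjacent to all neighbors of its members. The resulting coverage function $f'$ satisfies $f'\le f\le bf'$. A set $S$ covers the contracted group $c$ exactly when $f_c(S)>0$, so aggregated samples for $f$ provide structured samples for $f'$. Theorem 1 of Chen et al. (2020), used with the greedy algorithm, gives the ratio $(1-1/e)/2$ for $f'$. This gives $(1-1/e)/(2b)$ for $f$.

For the hardness, let $\mathcal D$ be uniform on single nodes. Its samples are feasible and its marginals are $1/n$. It is negatively correlated because $1-(|I|+|J|)/n\le(1-|I|/n)(1-|J|/n)$.

Let $K=b-1$, and let $g_i$ have one element, adjacent to all grid nodes outside $\mathrm{row}_i$. With $\omega=1$, the function (3) equals $1$ on every single node. So this is a $(K,1,1,1)$-gadget. Lemma 7 with $\pi=0$ gives the bound $3/K$. ∎

## 5 Future Work

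Theorems 2 and 3 differ by a factor $\rho^\epsilon$. It would be interesting to determine the best ratio as a function of both $b$ and the number of samples, up to the $n^{O(\log b)}$ samples that can determine all the counts. Our hardness also leaves open the range $k=n^{1-o(1)}$. Finally, Theorem 1 uses knowledge of the sample distribution. We do not know whether the ratio $\Omega(b^{-1/3})$ can be achieved efficiently when $\mathcal D$ and $W$ satisfy the inequality of Assumption 1 but are unknown.
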